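\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\PI}{\mathrm{PI}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\rs}{\mathrm{s}}

\title{\LARGE \bf
A Short Proof that Altruistic Perversity Requires\\ Convex Welfare in $2\times 2$ Population Games
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

Agents who try to raise social welfare can end up lowering it: a population containing altruists may have an equilibrium that is worse than an equilibrium of the all-selfish population.
Hill, Brown, and Paarporn showed that, in symmetric two-strategy population games with matrix payoffs, this altruistic perversity is possible only when the welfare function is convex.
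Their proof uses a uniqueness lemma and five cases.
This paper proves the same theorem in one paragraph, from two identities and the definition of equilibrium.
The proof needs no lemma and no case analysis, and it never computes an equilibrium.
In the same class of games, it also covers populations with finitely many partially altruistic types.

\end{abstract}

\section{INTRODUCTION}

When the members of a large population each pursue their own payoff, the resulting equilibrium can be inefficient.
A natural remedy is to make some of them \textit{altruistic}, so that they choose whichever strategy raises social welfare at the margin.
The remedy can backfire, and an equilibrium with altruists can be worse than one without them.
This effect is known as \textit{altruistic perversity}~\cite{HBP}.

Perversity is best understood in nonatomic congestion games.
Brown and Marden~\cite{BM} show that marginal-cost incentives, to which users respond unequally, increase congestion on some networks but not on parallel ones.
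Hill and Brown~\cite{HB} show that altruists do no harm on series-parallel networks with posynomial latencies when every route is open to every agent.
Yi and Wei~\cite{YW} give sufficient conditions for improvement and for deterioration on a given network.
These results assume that a resource never becomes more attractive as its use grows, which is false for cooperation in the Prisoner's Dilemma.

Hill, Brown, and Paarporn~\cite{HBP} treat all symmetric $2\times 2$ population games, and prove that perversity forces the welfare function to be convex.
They first show that strictly concave welfare makes the all-selfish and all-altruistic equilibria unique.
They then locate the heterogeneous equilibrium in five cases, three of which divide further, according to the welfare maximizer, the altruistic mass, and the form of the selfish equilibrium.
We know of no other proof.

The purpose of this paper is to prove their theorem (Theorem~\ref{thm:main} below) in its full generality without locating any equilibrium.
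We take a perverse pair of equilibria and consider an agent who, in the worse one, plays the strategy that is more common there than in the better one.
Whatever its type, that agent's equilibrium condition shows that welfare is convex.

The model and the theorem are from~\cite{HBP}, and two ideas behind the proof are also known.
Comparing two equilibria along a route that one of them uses more heavily is a standard device in congestion games~\cite{Milchtaich,CLN,HB}.
The link between concave average payoff and decreasing incentives in matrix games is familiar from the theory of stable games~\cite{HS}, and is used within the cases of~\cite{HBP}.
Our contribution is to notice that one lower bound holds for the incentives of both types, which makes the lemma and the cases unnecessary.
No cited result is used in the proofs.

\section{Model}\label{sec:model}

\subsection{Two-Strategy Population Game with Selfish and Altruistic Types}

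A unit mass of agents is divided into altruists, of mass $p_\ra\in[0,1]$, and selfish agents, of mass $p_\rs=1-p_\ra$.
Each agent either cooperates ($C$) or defects ($D$).
A \textit{population state} is a pair $(x_\ra,x_\rs)$, where $x_\tau\in[0,p_\tau]$ is the mass of cooperators of type $\tau\in\{\ra,\rs\}$.
Its \textit{utilization level} is $u=x_\ra+x_\rs\in[0,1]$.

A game $G$ consists of $p_\ra$ and a matrix
$\left[\begin{smallmatrix} R & S\\ T & P\end{smallmatrix}\right]$
with nonnegative entries, which gives the two strategies the payoffs
\begin{equation*}
    f_C(u)=Ru+S(1-u),\quad f_D(u)=Tu+P(1-u).
\end{equation*}
With $\delta\coloneqq R+P-S-T$ and $\beta\coloneqq S+T-2P$, the \textit{social welfare} is
\begin{equation}\label{eq:W}
    W(u)\coloneqq uf_C(u)+(1-u)f_D(u)=\delta u^2+\beta u+P.
\end{equation}
Thus $W$ is convex exactly when $\delta\geq 0$.

Selfish agents value $C$ and $D$ at $f_C(u)$ and $f_D(u)$.
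Altruists value them at $W'(u)$ and $-W'(u)$, as in~\cite[Eq.~(5)]{HBP}.
Each type's preference for $C$ over $D$ is therefore given by the sign of its \textit{incentive}:
\begin{equation}\label{eq:g}
\begin{aligned}
    g_\rs(u)&\coloneqq f_C(u)-f_D(u)=\delta u+S-P,\\
    g_\ra(u)&\coloneqq W'(u)=2\delta u+\beta.
\end{aligned}
\end{equation}

\begin{definition}
A population state with utilization level $u$ is a \textit{Nash equilibrium} if each type uses only strategies that it values most, that is, if for each type $\tau$,
\begin{equation}\label{eq:NE}
\begin{aligned}
    x_\tau>0 &\;\Longrightarrow\; g_\tau(u)\geq 0,\\
    x_\tau<p_\tau &\;\Longrightarrow\; g_\tau(u)\leq 0.
\end{aligned}
\end{equation}
\end{definition}
\vspace{2mm}

Let $\mathcal{U}$ be the set of utilization levels of the Nash equilibria of $G$.
Let $\mathcal{U}_\rs$ be the corresponding set for the all-selfish game, which has the same matrix and $p_\ra=0$.

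The names of the strategies are arbitrary.
Exchanging them replaces $(R,S,T,P)$ by $(P,T,S,R)$ and $u$ by $1-u$, and reverses the sign of both incentives.
It preserves the equilibria, their welfare, and $\delta$.

\subsection{Performance Metric: Perversity Index}

The \textit{perversity index}~\cite{BM,HBP} compares the worst equilibrium of $G$ with the best all-selfish equilibrium:
\begin{equation}\label{eq:PI}
    \PI(G)\coloneqq
    \frac{\min_{u\in\mathcal{U}}W(u)}{\max_{v\in\mathcal{U}_\rs}W(v)}.
\end{equation}
Since $W\geq 0$ on $[0,1]$, the denominator is positive whenever the ratio is defined.
The game exhibits altruistic perversity if $\PI(G)<1$, or equivalently, if
\begin{equation}\label{eq:pair}
    W(u)<W(v)\quad\text{for some } u\in\mathcal{U},\ v\in\mathcal{U}_\rs.
\end{equation}

\section{A Necessary Condition for Perversity in Two-Strategy Population Games}\label{sec:result}

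The following is the main theorem of Hill, Brown, and Paarporn~\cite[Theorem~3.1]{HBP}.

\begin{theorem}\label{thm:main}
    Let $G$ be a symmetric two-strategy population game as in Section~\ref{sec:model}, with any altruistic mass $p_\ra\in[0,1]$.
    If $\PI(G)<1$, then the welfare function~\eqref{eq:W} is convex.
\end{theorem}

The proof is in Section~\ref{sec:proof}, and its idea is as follows.
Suppose that an all-selfish equilibrium has both more welfare and more cooperation than a heterogeneous one.
If $W$ were strictly concave, altruists in the heterogeneous equilibrium would strictly prefer to cooperate, because higher welfare lies in that direction.
So would selfish agents, because they accept cooperation even when it is more common, and hence less attractive relative to defection.
Everyone would then cooperate, and no state could have more cooperation.

The conclusion cannot be strengthened to strict convexity.
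For $R=T=2$ and $S=P=1$, we have $W(u)=1+u$, $g_\rs\equiv 0$, and $g_\ra\equiv 1$.
Hence $\mathcal{U}=[p_\ra,1]$ and $\mathcal{U}_\rs=[0,1]$, and $\PI(G)=(1+p_\ra)/2<1$ whenever $p_\ra<1$.

The discussion in~\cite{HBP} adds that perversity needs a sufficiently large altruistic population.
That statement is not part of their theorem, and it requires a further hypothesis.
For $R=2$, $P=1$, and $S=T=0$, we have $0\in\mathcal{U}$ and $1\in\mathcal{U}_\rs$, so $\PI(G)\leq 1/2$ for every $p_\ra$.
The next section shows that the statement does hold when selfish agents have a strictly dominant strategy.

\section{Case Study: Prisoner's Dilemma}\label{sec:PD}

In a Prisoner's Dilemma, $S<P<R<T$.
We need only that defection is strictly dominant for selfish agents.
Games in which cooperation is strictly dominant are covered by exchanging the names of the strategies.

\begin{proposition}\label{prop:PD}
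    Let $G$ satisfy $S<P$ and $R<T$.
    Then $\PI(G)<1$ if and only if $\delta>0$ and $0<u^*_\ra\leq p_\ra$, where $u^*_\ra\coloneqq-\beta/(2\delta)$.
    In that case,
    \begin{equation}\label{eq:PD}
        \PI(G)=1-\frac{\beta^2}{4P\delta}.
    \end{equation}
\end{proposition}
\vspace{2mm}

The proof is in the Appendix, and Theorem~\ref{thm:main} does not depend on it.
For the Prisoner's Dilemma, the threshold $u^*_\ra$ and the value~\eqref{eq:PD} are those of~\cite[Proposition~4.1]{HBP}, with the requirement $u^*_\ra>0$ made explicit.
The threshold is the minimizer of $W$, where altruists are indifferent.
Selfish agents never cooperate, so the altruists must be numerous enough to reach this point alone.
In the example $(R,S,T,P)=(21,1,22,20)$ of~\cite{HBP}, perversity occurs exactly when $p_\ra\geq 17/36$, and then $\PI(G)=1-289/1440\approx 0.80$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

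\textit{Proof of Theorem~\ref{thm:main}:}
Take $u\in\mathcal{U}$ and $v\in\mathcal{U}_\rs$ with $W(u)<W(v)$, and name the strategies so that $u<v$.
Since $v>0$, some selfish agents cooperate at $v$, so $g_\rs(v)\geq 0$.
By~\eqref{eq:W} and~\eqref{eq:g},
\begin{equation}\label{eq:key}
\begin{aligned}
    g_\rs(u)+\delta(v-u)&=g_\rs(v)\geq 0,\\
    g_\ra(u)+\delta(v-u)&=\frac{W(v)-W(u)}{v-u}>0.
\end{aligned}
\end{equation}
Since $u<1$, agents of some type $\tau$ defect at $u$, so $g_\tau(u)\leq 0$.
Then~\eqref{eq:key} gives $\delta(v-u)\geq -g_\tau(u)\geq 0$.
Hence $\delta\geq 0$, and $W$ is convex. \hfill $\blacksquare$

\vspace{2mm}

The same proof handles partial altruism, modeled in the spirit of~\cite{CKKS} by mixing the two objectives.
Suppose that there are finitely many types, and that type $\tau$ has incentive $g_\tau=(1-\lambda_\tau)g_\rs+\lambda_\tau g_\ra$ with $\lambda_\tau\in[0,1]$.
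Define equilibria by~\eqref{eq:NE}, with $u=\sum_\tau x_\tau$.
A weighted average of the two lines of~\eqref{eq:key} gives $g_\tau(u)+\delta(v-u)\geq 0$ for every type, and the last step is unchanged.
Thus~\eqref{eq:pair} implies that $W$ is convex for these populations as well.

\section{CONCLUSIONS}

In symmetric $2\times 2$ population games, the convexity condition of~\cite{HBP} follows from the two identities in~\eqref{eq:key} and the equilibrium condition of a single defector.
The argument extends to finitely many levels of altruism, which is the two-strategy case of a direction proposed in~\cite{HBP}.
It does rely on having only two strategies, so that utilization levels lie on a line.
With more strategies, further hypotheses are to be expected, since altruists can do harm in routing games with affine latencies~\cite{YW}, where welfare is concave.

\section*{APPENDIX}

\textit{Proof of Proposition~\ref{prop:PD}:}
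The incentive $g_\rs(u)=(R-T)u+(S-P)(1-u)$ is negative on $[0,1]$, so $x_\rs=0$ in every equilibrium.
In particular, $\mathcal{U}_\rs=\{0\}$, and the denominator of~\eqref{eq:PI} is $W(0)=P>S\geq 0$.

Suppose that $W(u)<P$ for some $u\in\mathcal{U}$.
Then $0<u=x_\ra\leq p_\ra$ and $\delta u+\beta<0$.
Since some altruists cooperate, $2\delta u+\beta\geq 0$.
Subtracting gives $\delta u>0$, so $\delta>0$ and $\beta<0$.
Hence $0<u^*_\ra\leq u\leq p_\ra$.

Conversely, suppose that $\delta>0$ and $0<u^*_\ra\leq p_\ra$.
The state $(x_\ra,x_\rs)=(u^*_\ra,0)$ is an equilibrium, because $g_\ra(u^*_\ra)=0$ and $g_\rs(u^*_\ra)<0$.
Its welfare, $P-\beta^2/(4\delta)$, is the minimum of $W$, and is less than $P$ because $\beta\neq 0$.
This gives~\eqref{eq:PD} and $\PI(G)<1$. \hfill $\blacksquare$

\end{document}
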